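# On the Dimension of Parameter-Free Reformulations for the Minimum Norm Solution of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Qi and Qi obtain the minimum norm solution of a linear program with $m$ equations and $n$ nonnegative unknowns by minimizing a smooth convex function of only $m$ variables. Their function contains a parameter that must exceed an unknown threshold. We determine the cost of removing this parameter within the class of *columnwise models*. These are finite sums of convex terms, each univariate or piecewise quadratic, whose arguments are affine in the variables and affine in one cost coefficient. We require that a continuous map recover the solution from every minimizer, for every cost vector. Suppose that any $m$ columns of the constraint matrix are independent and that the feasible point of least norm is positive. Then the least possible number of variables is exactly $n+1$ if $n\ge m+2$, and exactly $n$ if $n=m+1$. The lower bound holds for any number of terms. It persists if a small fixed error is allowed, or if only a valid value of the parameter is sought.

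**Key Words.** Linear programs, minimum norm solution, exact regularization, unconstrained reformulation, lower bounds, topological degree.

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$ of rank $m$, where $1\le m<n$, and $b\in\mathbb R^m$. We study the linear programs

$$\min\ c^Tx\quad\text{s.t.}\quad x\in X:=\{x\mid Ax=b,\ x\ge0\}\tag{1}$$

as the cost vector $c$ ranges over $\mathbb R^n$. The set $X$ is always assumed to be nonempty and bounded. We write $x^*(c)$ for the optimal solution of least Euclidean norm.

Building on Mangasarian and Meyer [9] and on Smith and Wolkowicz [13], Kanzow, Qi and Qi [7] introduced the function

$$f(\lambda)=\tfrac12\|[A^T\lambda-rc]_+\|^2-b^T\lambda,\qquad\lambda\in\mathbb R^m.\tag{2}$$

If $\lambda$ minimizes $f$, then $[A^T\lambda-rc]_+$ is the projection of $-rc$ onto $X$. This projection equals $x^*(c)$ once $r$ is large enough. Their paper ends by noting a drawback and an advantage of (2). The drawback is that a suitable $r$ is not known in advance. The advantage is that $f$ has $m$ variables, while the Tikhonov regularization of (1) has $n$.

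Much is now known about the parameter. Friedlander and Tseng [3] relate its threshold to a Lagrange multiplier, and González-Sanz and Nutz [5] give an exact formula in terms of $x^*(c)$ and the vertices of $X$. Censor, Moursi, Weames and Wolkowicz [2] increase the parameter along a sequence of subproblems. The parameter can also be avoided by dualizing the least norm problem for the primal-dual optimality system. This approach, which to our knowledge is due to Golikov and Evtushenko [4], gives a function of $n+1$ variables and so gives up the advantage of (2).

Can one remove the drawback and keep the advantage? One might treat $r$ as a variable and add terms, perhaps with a few more variables, that push $r$ beyond its threshold. We show that this is impossible in a class of functions modelled on (2), the columnwise models of Definition 2.1. Suppose that any $m$ columns of $A$ are independent, that $x^*(0)>0$, and that $n\ge m+2$. Then every columnwise model whose minimizers yield $x^*(c)$ through a continuous map has at least $n+1$ variables (Theorem 4.1). The known construction is therefore optimal in this class. Already for the simplex, removing the parameter raises the number of variables from $1$ to $n+1$.

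We also treat a wider class, in which each term may involve an arbitrary linear form in $c$. There the least number of variables is $\dim X$, with no further assumption on $A$ and $b$ (Theorem 4.3).

We know of no earlier lower bound of this kind. The classical obstruction for exact penalty functions [1] concerns differentiability, not dimension. Dimension bounds for convex surrogate losses [10] and for sum decompositions of set functions [14] are similar in spirit, but concern different models.

Section 2 defines the models and gives the upper bounds. Section 3 studies the directions in which minimizers go to infinity. Section 4 derives the lower bounds, and Section 5 discusses their scope.

As for notation, $\|\cdot\|$ is the Euclidean norm, $[x]_+$ is the componentwise positive part, and $\Pi_C$ is the projection onto a closed convex set $C$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$. For a convex function $\theta$, we write $\partial\theta$ for its subdifferential and $\theta^\infty(h)=\lim_{t\to\infty}(\theta(w+th)-\theta(w))/t$ for its recession function. We put $k:=n-m$ and $\hat x:=x^*(0)$.

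## 2 Parameter-Free Reformulations

Call a convex function $\theta:\mathbb R^\kappa\to\mathbb R$ *elementary* if $\kappa=1$ or if $\theta$ is piecewise quadratic. The latter means that $\mathbb R^\kappa$ is a finite union of polyhedra on each of which $\theta$ is a polynomial of degree at most two. Differentiability is not required.

**Definition 2.1** *A columnwise model in $d$ variables is a function*

$$F(z,c)=\sum_{i=1}^N\theta_i(w_i(z,c)),\qquad w_i(z,c)=P_iz+p_i+c_{j(i)}(Q_iz+q_i),\tag{3}$$

*of $z\in\mathbb R^d$ and $c\in\mathbb R^n$. Here the $\theta_i$ are elementary, $P_i,Q_i$ are matrices, $p_i,q_i$ are vectors, and $j(i)\in\{1,\dots,n\}$. We require that the set $S(c)$ of minimizers of $F(\cdot,c)$ be nonempty for every $c$.*

*The model is a parameter-free reformulation if there is a continuous map $\psi:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ with $\psi(z,c)=x^*(c)$ for all $c$ and all $z\in S(c)$.*

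The number of terms is unrestricted, and all ingredients may depend on $A$ and $b$ in any way. The map $\psi$ has access to all of $c$ and may be expensive to evaluate. It cannot simply ignore $z$, because $x^*(c)$ is discontinuous in $c$ unless $X$ is a point.

The function (2) has the form (3), whether $r$ is a constant or a variable. So does the quadratic penalty function of the dual program used in [8]. Exponential, Huber and $\ell_1$ penalties of the dual constraints also have this form.

We first give the upper bounds. We claim no novelty for part (a), cf. [4].

**Proposition 2.2** *(a) Let $A\bar x=b$, and let the columns of $Z\in\mathbb R^{n\times k}$ form a basis of $\ker A$. Then*

$$\tfrac12\|[A^T\lambda-rc]_+\|^2-b^T\lambda+\tfrac12\|[-r\bar x-Z\mu]_+\|^2+c^T(r\bar x+Z\mu)\tag{4}$$

*is a parameter-free reformulation in the $n+1$ variables $(\lambda,\mu,r)$, with $\psi=[A^T\lambda-rc]_+$.*

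*(b) If $n=m+1$, there is a parameter-free reformulation in $n$ variables.*

**Proof.** (a) The function is of the form (3) and is differentiable. With $x=[A^T\lambda-rc]_+$ and $s=[-r\bar x-Z\mu]_+$, its gradient vanishes if and only if

$$Ax=b,\qquad Z^T(c-s)=0,\qquad c^Tx=\bar x^T(c-s).\tag{5}$$

The second equation says that $c-s=A^Ty$ for some $y$, and the third then reads $c^Tx=b^Ty$. Thus (5) and $x,s\ge0$ are the optimality conditions of (1). The function $\frac12\|x\|^2+\frac12\|s\|^2$ has a minimizer subject to these conditions. The multipliers of (5) at this minimizer form a stationary point of (4), so $S(c)\ne\emptyset$.

At any stationary point of (4), the vector $x$ solves (1). It also minimizes $\frac12\|x\|^2+rc^Tx$ over $X$, since $x=[A^T\lambda-rc]_+$ and $Ax=b$. Hence $x=x^*(c)$.

(b) Let $g$ be a unit vector spanning $\ker A$, put $t=g^Tc$, and minimize $\frac12\|A^T\lambda-rc-g\|^2$ over $(\lambda,r)$. Minimizing over $\lambda$ leaves $\frac12(rt+1)^2$. So minimizers exist, and $r=-1/t$ if $t\ne0$. Define

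$$\psi=\Pi_X\big(\hat x-(\operatorname{diam}X)\,r^2t(1+|t|)\,g\big).$$

At a minimizer, this is $\hat x$ if $t=0$, and the optimal endpoint of the segment $X$ otherwise. □

The matching lower bounds need the following condition.

**Assumption 2.3** *Any $m$ columns of $A$ are linearly independent, and $\hat x>0$.*

For all $m<n$, this holds on a nonempty open set of pairs $(A,b)$. An example is $a_{ij}=j^{i-1}$ and $b=A(1,\dots,1)^T$, for which $\hat x=(1,\dots,1)^T$. For $m=1$, the example is a simplex.

## 3 Directions of Escape

Near a jump of $x^*(c)$, the minimizers of a parameter-free reformulation must become unbounded. We now show that a large minimizer carries a good deal of information about $c$. The first lemma contains all that we use about elementary functions.

**Lemma 3.1** *Let $\theta$ be elementary. There are finite sets $V\ne\emptyset$, $W$ and $E\supseteq(V-V)\cup W$ with the following properties. Put $\Delta=\operatorname{conv}V+\operatorname{cone}W$, and write $h\sim h'$ if $\operatorname{sign}e^Th=\operatorname{sign}e^Th'$ for all $e\in E$.*

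*(a) All subgradients of $\theta$ lie in $\Delta$, and $\theta^\infty(h)=\sup_{\eta\in\Delta}\eta^Th$.*

*(b) If $h\sim h'$, then $\eta^Th$ and $\eta^Th'$ have the same maximizers $\eta$ on each face of $\Delta$, including $\Delta$ itself.*

*(c) Each $\bar h$ has an open neighborhood $U$ such that*

$$(\eta'-\eta)^Th'\ge0$$

*for all $w$, $t>0$, $h,h'\in U$ with $h'\sim\bar h$, $\eta\in\partial\theta(w)$ and $\eta'\in\partial\theta(w+th)$.*

**Proof.** Let $\Delta$ be the closure of the domain of the conjugate of $\theta$. It is an interval if $\theta$ is univariate. It is a polyhedron if $\theta$ is piecewise quadratic, since the conjugate is then piecewise quadratic on a polyhedral domain [12, Theorem 11.14]. Choose generators $V$ and $W$ of $\Delta$. Part (a) holds for every finite convex function [11, Theorems 13.3 and 23.5]. Each face of $\Delta$ is generated by subsets of $V$ and $W$. The maximizers of a linear form on it therefore depend only on the signs of the form on $(V-V)\cup W$. This gives (b).

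For (c) in the univariate case, put $1$ into $E$. If $\bar h=0$, then $h'=0$. Otherwise we may assume that $h$ and $h'$ have the sign of $\bar h$, and the claim follows from the monotonicity of $\partial\theta$.

Now let $\theta$ be piecewise quadratic. Take a finite arrangement of hyperplanes such that $\theta$ is quadratic on each open cell. The Hessians $H$ on these cells are positive semidefinite. Put their columns and the normals $e$ of the hyperplanes into $E$. If $U$ is small enough, then all $h,h'\in U$ with $h'\sim\bar h$ satisfy

$$h^THh'\ge0,\qquad(e^Th)(e^Th')\ge0.\tag{6}$$

Indeed, if $H\bar h\ne0$, then $\bar h^TH\bar h>0$ and continuity applies. If $H\bar h=0$, then $Hh'=0$. The argument for $e$ is the same.

Suppose first that the segment from $w$ to $w+th$ has both ends in open cells and crosses the hyperplanes one at a time. Within a cell, the gradient changes by a nonnegative multiple of $Hh$. At a crossing, it jumps by a multiple of $e$, because the two adjacent quadratics agree on the hyperplane. By convexity, this jump is a nonnegative multiple of $(e^Th)e$. So (6) gives the claim.

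Such segments are dense among all segments. Moreover, each subgradient at a point is a convex combination of limits of gradients from the adjacent cells [11, Theorem 25.6]. Since $U$ is open, the general case follows by taking limits and convex combinations. □

For the rest of this section, fix a columnwise model $F$. Let $V_i,W_i,E_i,\Delta_i$ belong to $\theta_i$, and understand $\sim$ with respect to the appropriate $E_i$. Put $G_i(c):=P_i+c_{j(i)}Q_i$. Since $F(\cdot,c)$ is bounded below,

$$F^\infty(u,c):=\sum_i\theta_i^\infty(G_i(c)u)\ge0\qquad\text{for all }u,c.\tag{7}$$

Hence $K(c):=\{u\mid F^\infty(u,c)=0\}$ is a closed convex cone.

We call a pair $(z,c)$ *outward* if $-\delta z\in\partial_zF(z,c)$ for some $\delta>0$. Equivalently, there are multipliers $\eta_i$ with

$$\sum_iG_i(c)^T\eta_i=-\delta z,\qquad\eta_i\in\partial\theta_i(w_i(z,c)).\tag{8}$$

A sequence of outward pairs $(z^\nu,c^\nu)$ *escapes at $\bar c$ in direction $u$* if

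$$c^\nu\to\bar c,\qquad\|z^\nu\|\to\infty,\qquad z^\nu/\|z^\nu\|\to u.$$

We denote its multipliers by $\eta_i^\nu$.

**Lemma 3.2** *If $(z^\nu,c^\nu)$ escapes at $\bar c$ in direction $u$, then $u\in K(\bar c)$. For large $\nu$, each $\eta_i^\nu$ maximizes $\eta^TG_i(\bar c)u$ over $\Delta_i$.*

**Proof.** Let $\bar z\in S(\bar c)$. The point $z^\nu$ minimizes $F(\cdot,c^\nu)+\frac{\delta_\nu}2\|\cdot\|^2$ for some $\delta_\nu>0$. Thus $F(z^\nu,c^\nu)\le F(\bar z,c^\nu)$ for large $\nu$, and the same bound holds on the segment from $\bar z$ to $z^\nu$. In the limit, $F(\bar z+tu,\bar c)\le F(\bar z,\bar c)$ for all $t\ge0$. So $F(\cdot,\bar c)$ is constant on this ray, and $u\in K(\bar c)$.

Each term of $F$ is convex on the ray and their sum is constant, so each term is affine there. Put $\bar h=G_i(\bar c)u$ and $\bar w=w_i(\bar z+u,\bar c)$. Every $\bar\eta\in\partial\theta_i(\bar w)$ then satisfies $\bar\eta^T\bar h=\theta_i^\infty(\bar h)$. We have $w_i(z^\nu,c^\nu)=\bar w+\|z^\nu\|h^\nu$ with $h^\nu\to\bar h$. Lemma 3.1(c) with $h'=\bar h$ gives $(\eta_i^\nu)^T\bar h\ge\theta_i^\infty(\bar h)$ for large $\nu$. Now use Lemma 3.1(a). □

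We next restrict $\bar c$ to generic points of $\operatorname{range}A^T$. Let $\mathcal Q$ be the finite set consisting of the vectors

$$Q_i^Te\quad(1\le i\le N,\ e\in E_i)\qquad\text{and}\qquad\sum_{i:\,j(i)=j}Q_i^T\sigma_i\quad(1\le j\le n,\ \sigma_i\in V_i).$$

Let $\mathcal G(y)$ be the indexed family consisting of $\mathcal Q$ and all vectors $G_i(A^Ty)^Te$ with $e\in E_i$. Its members are affine functions of $y\in\mathbb R^m$. Define

$$Y:=\{y\mid\text{every subfamily of }\mathcal G\text{ attains its largest rank at }y\}.$$

The complement of $Y$ is a finite union of proper algebraic sets. Hence $Y$ is open and nonempty.

**Lemma 3.3** *Let $\bar y\in Y$, $\bar c=A^T\bar y$ and $u\in\mathbb S^{d-1}$. Let $\tilde c^\nu\in\operatorname{range}A^T$ converge to $\bar c$. There are vectors $u^\nu\to u$ with the following properties.*

*(a) If $g\in\mathcal Q$ and $g^Tu=0$, then $g^Tu^\nu=0$. Moreover, $Q_iu^\nu\sim Q_iu$ for all $i$ and large $\nu$.*

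*(b) Every sequence $(z^\nu,c^\nu)$ that escapes at $\bar c$ in direction $u$ satisfies, for large $\nu$,*

$$\sum_i\big(\tilde c^\nu_{j(i)}-c^\nu_{j(i)}\big)(\eta_i^\nu)^TQ_iu^\nu>0.\tag{9}$$

**Proof.** Write $\tilde c^\nu=A^Ty^\nu$, so that $y^\nu\to\bar y$. Consider the subfamily of $\mathcal G$ whose members are orthogonal to $u$ at $\bar y$. Let $u^\nu$ be the projection of $u$ onto the orthogonal complement of this subfamily, evaluated at $y^\nu$. The subfamily has constant rank on $Y$, so the projector is continuous there and $u^\nu\to u$.

The inner products of $u$ with members of $\mathcal G(\bar y)$ that vanish are preserved by construction. The others keep their signs for large $\nu$. This gives (a), and also $G_i(\tilde c^\nu)u^\nu\sim G_i(\bar c)u$.

By Lemmas 3.2 and 3.1(b), the vector $\eta_i^\nu$ maximizes $\eta^TG_i(\tilde c^\nu)u^\nu$ over $\Delta_i$ for large $\nu$. Hence

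$$\sum_i(\eta_i^\nu)^TG_i(\tilde c^\nu)u^\nu=F^\infty(u^\nu,\tilde c^\nu)\ge0.$$

On the other hand, (8) gives

$$\sum_i(\eta_i^\nu)^TG_i(c^\nu)u^\nu=-\delta_\nu(z^\nu)^Tu^\nu<0.$$

Subtraction yields (9). □

We use (9) twice. The first consequence is that a direction of escape determines $\bar y$.

**Lemma 3.4** *Suppose that any $m$ columns of $A$ are independent. Let $\bar y\in Y$, and let $(z^\nu,c^\nu)$ escape at $\bar c=A^T\bar y$ in direction $u$. Then $u\notin K(A^Ty)$ for every $y\ne\bar y$.*

**Proof.** Suppose that $u\in K(\bar c+a)$, where $a=A^T(y-\bar y)$ and $y\ne\bar y$.

At most $m-1$ components of $a$ vanish, and the corresponding columns of $A$ are independent. So there are $\hat c^\nu\in\operatorname{range}A^T$ with $\hat c^\nu\to\bar c$ and $\hat c_j^\nu=c_j^\nu$ whenever $a_j=0$. Choose $\tau_\nu\to0$ with $\tau_\nu|a_j|>|\hat c_j^\nu-c_j^\nu|$ whenever $a_j\ne0$. Then $\tilde c^\nu:=\hat c^\nu+\tau_\nu a$ satisfies

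$$\tilde c_j^\nu-c_j^\nu=\omega_j^\nu a_j\quad\text{with }\omega_j^\nu>0,\qquad j=1,\dots,n.$$

Take $u^\nu$ from Lemma 3.3.

We can write $F^\infty(u,c)=\sum_j\phi_j(c_j)$, where $\phi_j$ collects the terms with $j(i)=j$ and is convex. By (7), both $\bar c$ and $\bar c+a$ minimize this sum. Hence both $\bar c_j$ and $\bar c_j+a_j$ minimize $\phi_j$, and $\phi_j$ is finite and constant between them. In particular, for $t\in[0,1]$,

$$\theta_i^\infty(G_i(\bar c+ta)u)=\max_{\sigma\in V_i}\ \sigma^T\big(G_i(\bar c)u+t\,a_{j(i)}Q_iu\big).$$

This is a maximum of finitely many affine functions of $t$. So one vector $\sigma_i\in V_i$ attains it on a whole interval $[0,t_0]$ with $t_0>0$. Put $g_j=\sum_{i:\,j(i)=j}Q_i^T\sigma_i\in\mathcal Q$. The constancy of $\phi_j$ gives $a_jg_j^Tu=0$, and therefore $a_jg_j^Tu^\nu=0$.

Let $\Delta_i'$ be the face of $\Delta_i$ on which $\eta^TG_i(\bar c)u$ is maximal. Taking $t=0$ shows that $\sigma_i\in\Delta_i'$. Taking $t=t_0$ shows that $\sigma_i$ maximizes $a_{j(i)}\eta^TQ_iu$ over $\Delta_i'$. By Lemma 3.1(b), it also maximizes $a_{j(i)}\eta^TQ_iu^\nu$ over $\Delta_i'$ for large $\nu$. Since $\eta_i^\nu\in\Delta_i'$ by Lemma 3.2, the left side of (9) is at most

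$$\sum_j\omega_j^\nu a_jg_j^Tu^\nu=0.$$

This contradicts (9). □

The second consequence concerns the components of $c^\nu$ orthogonal to $\operatorname{range}A^T$.

**Lemma 3.5** *Let $\bar y\in Y$. Suppose that the sequences $(z^\nu,c^{l,\nu})$, $l=0,\dots,k$, have the same $z^\nu$ and escape at $A^T\bar y$ in direction $u$. Then, for large $\nu$, the convex hull of $c^{0,\nu},\dots,c^{k,\nu}$ does not meet $\operatorname{range}A^T$.*

**Proof.** Otherwise, along a subsequence, there are convex combinations $\tilde c^\nu=\sum_l\pi_l^\nu c^{l,\nu}\in\operatorname{range}A^T$. They converge to $A^T\bar y$. Take $u^\nu$ from Lemma 3.3, fix a large $\nu$, and omit this index except in $u^\nu$.

Let $\eta_i^l$ be the multipliers of $(z,c^l)$, and choose $\tilde\eta_i\in\partial\theta_i(w_i(z,\tilde c))$. Average (9) with the weights $\pi_l$. Since $\sum_l\pi_l(c^l-\tilde c)=0$, we obtain

$$\sum_i\sum_l\pi_l\big(c^l_{j(i)}-\tilde c_{j(i)}\big)(\eta_i^l-\tilde\eta_i)^TQ_iu^\nu<0.\tag{10}$$

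However,

$$w_i(z,c^l)-w_i(z,\tilde c)=\big(c^l_{j(i)}-\tilde c_{j(i)}\big)\|z\|\,h,\qquad h:=(Q_iz+q_i)/\|z\|.$$

Both $h$ and $h':=Q_iu^\nu$ tend to $Q_iu$, and $h'\sim Q_iu$. Apply Lemma 3.1(c), exchanging the two points if $c^l_{j(i)}<\tilde c_{j(i)}$. It shows that every summand in (10) is nonnegative, a contradiction. □

## 4 Lower Bounds

We can now prove the main result.

**Theorem 4.1** *Let Assumption 2.3 hold, let $0\le\gamma<\frac12\min_j\hat x_j$, and let $F$ be a columnwise model in $d$ variables. Suppose that a continuous map $\psi$ satisfies*

$$\|\psi(z,c)-x^*(c)\|_\infty\le\gamma\qquad\text{for all }c\in\mathbb R^n,\ z\in S(c).$$

*Then $d\ge n$. If $n\ge m+2$, then $d\ge n+1$.*

Proposition 2.2 shows that both bounds are attained with $\gamma=0$.

The proof uses the degree modulo 2; see, e.g., [6]. Let $g$ be a smooth map from a compact manifold $M$ with boundary to a manifold of the same dimension without boundary. For a regular value $\xi\notin g(\partial M)$, the degree is the parity of the number of preimages of $\xi$. It is constant on each component of the complement of $g(\partial M)$, and a component of odd degree lies in $g(M)$. It is unchanged by homotopies during which the image of $\partial M$ avoids $\xi$.

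**Proof.** Choose a closed ball $D\subset Y$ with center $y^0$ and radius $4\rho>0$. Let $\Sigma$ be the unit sphere of $\ker A$. Then $M:=D\times\Sigma$ is a compact manifold with boundary, of dimension $n-1$.

*Step 1: Minimizers escape.* For each positive integer $\nu$, there is $\varepsilon_\nu\in(0,1/\nu)$ such that

$$\|z\|>\nu\qquad\text{for all }(y,v)\in M,\ z\in S(A^Ty+\varepsilon_\nu v).$$

Otherwise there is a sequence of costs $c=A^Ty+\varepsilon v$ with $\varepsilon\downarrow0$, and a bounded sequence of minimizers $z\in S(c)$. A subsequence of $(z,c)$ converges to some $(\bar z,A^T\bar y)$, and $\bar z\in S(A^T\bar y)$. The objective $(A^T\bar y)^Tx$ is constant on $X$, so $x^*(A^T\bar y)=\hat x$. Continuity of $\psi$ gives

$$\limsup\|x^*(c)-\hat x\|_\infty\le2\gamma<\min_j\hat x_j.$$

Thus $x^*(c)>0$ eventually. This is impossible, because $-v$ would then be a feasible descent direction.

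Consequently, all minimizers of $F(\cdot,A^Ty+\varepsilon_\nu v)$ over the ball $\|z\|\le\nu$ lie on its boundary. They form a convex set, so there is exactly one. Write it as $\nu\,\zeta_\nu(y,v)$. By uniqueness, $\zeta_\nu:M\to\mathbb S^{d-1}$ is continuous. The multiplier of the ball constraint is positive, so the pair $(\nu\zeta_\nu(y,v),A^Ty+\varepsilon_\nu v)$ is outward.

Lemmas 3.2 and 3.4 now give the following property, valid along any subsequence and for any $(y^\nu,v^\nu)\in M$:

$$y^\nu\to\bar y,\quad\zeta_\nu(y^\nu,v^\nu)\to u\qquad\Longrightarrow\qquad\{y\in\mathbb R^m\mid u\in K(A^Ty)\}=\{\bar y\}.\tag{11}$$

*Step 2: The fibers are small.* For large $\nu$, every fiber $\zeta_\nu^{-1}(u)$ has two properties:

(i) any two of its $y$-components have distance less than $\rho$;

(ii) the convex hull of its $v$-components does not contain $0$.

If (i) failed infinitely often, a subsequence would contradict (11).

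Suppose that (ii) fails infinitely often. By Carathéodory's theorem, there are $k+1$ points $(y^{l,\nu},v^{l,\nu})$ in one fiber with $0\in\operatorname{conv}\{v^{0,\nu},\dots,v^{k,\nu}\}$. Pass to a subsequence along which these points and their common image converge. By (11), all $y^{l,\nu}$ have the same limit. A convex combination of the costs $A^Ty^{l,\nu}+\varepsilon_\nu v^{l,\nu}$ lies in $\operatorname{range}A^T$. This contradicts Lemma 3.5.

*Step 3: $d\ge n$.* Let $\nu$ be large. For each $u\in\zeta_\nu(M)$, Step 2 provides $y_u\in\mathbb R^m$ and $v_u\in\ker A$ such that $\|y_u-y\|<\rho$ and $v_u^Tv>0$ on the fiber of $u$. By compactness, these inequalities hold whenever $\zeta_\nu(y,v)$ lies in some neighborhood of $u$. Combine the vectors $(y_u,v_u)$ by a smooth partition of unity, and normalize the second component. This gives a smooth map

$$\Phi=(\Phi_1,\Phi_2):U\to\mathbb R^m\times\Sigma$$

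on an open neighborhood $U$ of $\zeta_\nu(M)$ in $\mathbb S^{d-1}$, with

$$\|\Phi_1(\zeta_\nu(y,v))-y\|<\rho,\qquad\Phi_2(\zeta_\nu(y,v))^Tv>0\qquad\text{on }M.\tag{12}$$

Both $\Phi$ and $U$ depend on $\nu$. Now replace $\zeta_\nu$ by a smooth map into $U$ that is uniformly within $1/\nu$ of it and still satisfies (12). Property (11) is unaffected. From here on we use only (11) and (12).

Join $\Phi\circ\zeta_\nu$ to the inclusion $M\subset\mathbb R^m\times\Sigma$ by the straight-line homotopy, normalized in the second component. By (12), this homotopy is well defined, and the image of $\partial M$ avoids the open set

$$O:=\{y\mid\|y-y^0\|<\rho\}\times\Sigma.$$

So $\Phi\circ\zeta_\nu$ has odd degree on $O$. In particular, $O\subseteq\Phi(U)$, and Sard's theorem gives $d-1\ge n-1$.

From now on, suppose that $d=n$ and $k\ge2$. We derive a contradiction.

*Step 4: $K:=K(A^Ty^0)$ is a subspace of dimension $k$.* Take a regular value $\xi\in O$ of $\Phi\circ\zeta_\nu$. It has an odd number of preimages. By (12), they lie in

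$$M_0:=\{y\mid\|y-y^0\|\le2\rho\}\times\Sigma.$$

They are regular points of $\zeta_\nu$, since all dimensions are equal. They form a union of fibers of $\zeta_\nu$, so one of these fibers has odd cardinality. The set $\zeta_\nu(M_0)$ is connected because $k\ge2$, and it misses $\zeta_\nu(\partial M)$ by (12). Let $\Omega$ be the component of $\mathbb S^{n-1}\setminus\zeta_\nu(\partial M)$ that contains it. Then $\zeta_\nu$ has odd degree on $\Omega$, and

$$\Omega\subseteq\zeta_\nu(M)\subseteq U.\tag{13}$$

Put $C:=K\cap\mathbb S^{n-1}$. By (11) and compactness, $C$ is nonempty and

$$\max_{v\in\Sigma}\operatorname{dist}(\zeta_\nu(y^0,v),C)\to0,\qquad\liminf_{\nu\to\infty}\operatorname{dist}(\zeta_\nu(\partial M),C)>0.$$

For large $\nu$, we can therefore define a continuous map $\chi:\Sigma\to C$ by normalizing $\Pi_K(\zeta_\nu(y^0,v))$. Neither $C$ nor the short arcs from $\zeta_\nu(y^0,v)$ to $\chi(v)$ meet $\zeta_\nu(\partial M)$. Hence $\Omega$ contains these arcs. It also contains the component $C_0$ of $C$ in which $\chi(\Sigma)$ lies.

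By (13), the map $\Phi_2$ is defined on all these sets. The composition

$$\Sigma\xrightarrow{\ \chi\ }C_0\xrightarrow{\ \Phi_2\ }\Sigma$$

is thus homotopic to $\Phi_2(\zeta_\nu(y^0,\cdot))$, and by (12) to the identity. So the homology group $H_{k-1}(C_0)$ is nonzero, where $k-1\ge1$.

If $K$ were not a subspace, there would be a unit vector $e\in K$ with $-e\notin K$. The normalized segments towards $e$ would contract $C$, which is impossible. So $K$ is a subspace and $C$ is a sphere. The homology forces $\dim K=k$, and then $C=C_0$.

It follows that $C\subseteq\zeta_\nu(M)$ for all large $\nu$. Applying (11) to preimages of a fixed $u\in C$, we obtain

$$C\cap K(A^Ty)=\emptyset\qquad\text{for all }y\ne y^0.\tag{14}$$

*Step 5: The contradiction.* By Lemma 3.1(a),

$$F^\infty(u,c)+F^\infty(-u,c)=\sum_i\Big(\sup_{\eta\in\Delta_i}\eta^TG_i(c)u-\inf_{\eta\in\Delta_i}\eta^TG_i(c)u\Big).$$

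In view of (7), both $u$ and $-u$ lie in $K(A^Ty)$ if and only if $u$ is orthogonal to all vectors $G_i(A^Ty)^Te$ with $e\in(V_i-V_i)\cup W_i$. These vectors form a subfamily of $\mathcal G(y)$. By Step 4, its rank is $n-k=m$ at $y^0$, and hence on all of $Y$. Choose $m$ members

$$g_l(y)=P_{i_l}^Te_l+(A^Ty)_{j(i_l)}\,Q_{i_l}^Te_l,\qquad l=1,\dots,m,$$

that are independent at $y^0$. They span the subfamily for all $y$ near $y^0$.

Choose such a $y\ne y^0$ that satisfies the $m-1$ equations

$$(A^T(y-y^0))_{j(i_l)}=0,\qquad l=2,\dots,m.$$

Since $\dim K\ge2$, there is $u\in C$ with $e_1^TQ_{i_1}u=0$. Then $g_l(y)^Tu=g_l(y^0)^Tu=0$ for every $l$. Hence $u\in K(A^Ty)$, contrary to (14). □

Call $r$ *valid for $c$* if $\Pi_X(-rc)=x^*(c)$, that is, if (2) gives the right answer. Finding a valid parameter takes as many variables as finding the solution.

**Corollary 4.2** *Let Assumption 2.3 hold and let $n\ge m+2$. Let $F$ be a columnwise model in $d$ variables. If a continuous function $r(z,c)$ is valid for $c$ whenever $z\in S(c)$, then $d\ge n+1$. The function (4) attains this bound.*

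**Proof.** Apply Theorem 4.1 to $\psi(z,c)=\Pi_X(-r(z,c)\,c)$. The proof of Proposition 2.2(a) shows that the component $r$ of any minimizer of (4) is valid. □

Columnwise models do not cover terms built from reduced costs, or a squared duality gap such as $(c^Tx-b^Ty)^2$. We therefore also consider functions

$$F(z,c)=\sum_{i=1}^N\theta_i\big(P_iz+p_i+\ell_i(c)(Q_iz+q_i)\big)+\sum_{l=1}^L\vartheta_l\big(\alpha_l(z)+\beta_l(z,c)\big).\tag{15}$$

Here the $\theta_i$ are elementary and the $\ell_i$ are arbitrary linear forms. The functions $\vartheta_l:\mathbb R\to\mathbb R$ are convex and differentiable, the $\alpha_l$ are affine, and the $\beta_l$ are affine in $z$ and linear in $c$. We keep the notation $S(c)$, and write $w_i(z,c)$ for the argument of $\theta_i$.

The next result does not need Assumption 2.3. Its lower bound holds even if any optimal solution is accepted.

**Theorem 4.3** *(a) Let $F$ have the form (15), with $z\in\mathbb R^d$ and $S(c)\ne\emptyset$ for all $c$. Suppose that $\psi$ is continuous and that $\psi(z,c)$ solves (1) whenever $z\in S(c)$. Then $d+L\ge\dim X$.*

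*(b) There is such a pair $(F,\psi)$ with $L=0$, $d=\dim X$ and $\psi(z,c)=x^*(c)$ for all $z\in S(c)$.*

**Proof.** Let $X_0$ be the linear space parallel to the affine hull of $X$.

(a) For $\delta>0$, let $z_\delta(c)$ be the minimizer of $F(\cdot,c)+\frac\delta2\|\cdot\|^2$. It depends continuously on $c$. We claim that there is $T>0$ such that, for all $\delta>0$,

$$\|c\|\le1/T,\quad z=z_\delta(c)=z_\delta(-c),\quad\beta_l(z,c)=0\ \text{ for all }l\qquad\Longrightarrow\qquad\|z\|\le T.\tag{16}$$

Otherwise there is a sequence of such triples $(z,c,\delta)$ with $c\to0$, $\|z\|\to\infty$ and $z/\|z\|\to u$. Fix $\bar z\in S(0)$. Add the optimality conditions of $z$ for $c$ and for $-c$, and subtract twice the condition for $\bar z$. The gradients of the $\beta_l$ cancel, and we obtain

$$\begin{aligned}-2\delta z={}&\sum_iP_i^T\big[(\eta_i^+-\bar\eta_i)+(\eta_i^--\bar\eta_i)\big]+\sum_i\ell_i(c)\,Q_i^T(\eta_i^+-\eta_i^-)\\&+2\sum_l\big[\vartheta_l'(\alpha_l(z))-\vartheta_l'(\alpha_l(\bar z))\big]\nabla\alpha_l,\end{aligned}$$

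with $\eta_i^\pm\in\partial\theta_i(w_i(z,\pm c))$ and $\bar\eta_i\in\partial\theta_i(w_i(\bar z,0))$.

Take the inner product with $u$. Far along the sequence, the left side is negative. On the right, observe that

$$\frac{w_i(z,\pm c)-w_i(\bar z,0)}{\|z\|}\to P_iu,\qquad w_i(z,c)-w_i(z,-c)=2\ell_i(c)(Q_iz+q_i).$$

The first sum is therefore nonnegative by Lemma 3.1(c) with $h'=\bar h=P_iu$. So is the second, with $h'=\bar h=Q_iu$. The third is nonnegative by the monotonicity of $\vartheta_l'$. This contradiction proves (16).

Suppose now that $d+L<\dim X$, and let $0<\varepsilon\le1/T$. The map

$$c\mapsto\Big(z_\delta(c)-z_\delta(-c),\ \big(\beta_l\big(\tfrac12(z_\delta(c)+z_\delta(-c)),c\big)\big)_{l=1}^L\Big)\in\mathbb R^{d+L}$$

is continuous and odd. By the Borsuk–Ulam theorem, it has a zero on the sphere of radius $\varepsilon$ in $X_0$. Using (16) and letting $\delta\to0$, we find a unit vector $v\in X_0$ and a point $z\in S(\varepsilon v)\cap S(-\varepsilon v)$ with $\|z\|\le T$.

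Let $(z^*,v^*)$ be an accumulation point of these pairs as $\varepsilon\to0$. By continuity, $\psi(z^*,0)$ both minimizes and maximizes $(v^*)^Tx$ over $X$. This is impossible for a unit vector $v^*\in X_0$.

(b) Let $g$ range over the differences of vertices of $X$, and put

$$F(z,c)=\sum_g\big[1-(g^Tc)(g^Tz)\big]_+^2,\qquad z\in X_0.$$

Terms with $g^Tc=0$ are constant. All other terms vanish at a large multiple of $\Pi_{X_0}(c)$, and hence at every minimizer $z$. So every nonoptimal vertex $x$ satisfies

$$c^T(x-x^*(c))\ge\frac1{\|z\|\operatorname{diam}X}.$$

Put $r=\|z\|(\operatorname{diam}X)^2\max_{x\in X}\|x\|$, in analogy with [5, Corollary 2.6]. Then

$$(x^*(c)+rc)^T(x-x^*(c))\ge0$$

for every nonoptimal vertex $x$. For optimal vertices, the same inequality holds by the minimum norm property. Thus $\psi(z,c):=\Pi_X(-rc)$ equals $x^*(c)$. □

The function in (b) may have exponentially many terms. It serves only to show that (a) is sharp.

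## 5 Concluding Remarks

Within the class of columnwise models, the small dimension of (2) depends on its parameter. With a suitable $r$, one needs $m$ variables. Without it, exactly $n+1$ are needed, provided that Assumption 2.3 holds and $n\ge m+2$. This is one more than in the Tikhonov regularization that (2) was meant to replace.

Our bounds concern a single unconstrained minimization that must work for every cost vector, including degenerate ones. They do not apply to methods that adjust $r$ over several minimizations, such as [2]. Some restriction on how $c$ enters the function is also necessary. If the optimal value $\operatorname{val}(c)$ of (1) may be used as a coefficient, then $f(\lambda)+r\operatorname{val}(c)$ is an exact reformulation in the $m+1$ variables $(\lambda,r)$, by the argument of Proposition 2.2(a). Writing this function down, however, requires solving (1) first.

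Two questions remain open. We do not know whether Theorem 4.1 extends to arbitrary multivariate convex terms, for which Lemma 3.1 can fail. Nor do we know whether the number $L$ can be dropped from the bound in Theorem 4.3(a).
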